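# Network Topology and the Effects of Information Market Share in Affine Bayesian Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the networks on which a traffic information service that gains subscribers weakly raises its own subscribers' costs and weakly lowers everyone else's. We consider two services on an acyclic network with one origin–destination pair and affine, state-dependent link costs. Commuters evaluate routes under their own beliefs. Our first result is that this monotonicity holds, signal by signal, if and only if the network is a series of linearly independent networks. The services may have any accuracies and any correlation. The result covers arbitrary incidents under the marginal beliefs of Liu, Amin, and Schwartz, and additive delays under a common prior. In these settings, equilibrium costs on such networks are also unique. Our other two results concern independent incidents that may also reduce capacity, reported link by link to one population while the other is uninformed. Under a common prior, monotonicity then holds exactly on chains of parallel routes. Under either belief structure, neither population can be worse off than without information exactly when the network is series-parallel.

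**Key words:** value of information, incomplete information games, network topology

## 1. Introduction

The travel time that a Traveler Information System (TIS) delivers depends on how many commuters use it. Subscribers who are warned of an incident compete for the same detours, and the commuters they leave behind find an emptier road. One therefore expects that a growing service becomes worse for its subscribers and better for everybody else. Mahmassani and Jayakrishnan (1991) saw both effects in simulation. They also found that the socially best share of informed commuters can be less than one.

Liu, Amin, and Schwartz (2016), henceforth LAS, reproduced these effects in a Bayesian congestion game. Their cost analysis covers two routes, one perfectly informed population, and one uninformed population, and it leaves noisy information open. Their commuters know only the marginal distribution of the other population's signal. Such beliefs generally have no common prior, so the usual potential function is unavailable. We ask: *on which networks are these effects guaranteed, whatever the incidents and the accuracy of the information?*

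The closest general result is due to Wu, Amin, and Ozdaglar (2021), following Wu, Liu, and Amin (2017). Under a common prior, and on any network, they show that the cost advantage of one population over another is nonincreasing as commuters move from the second to the first. This controls the *difference* between two costs. It does not say in which direction either cost moves. Lindsey et al. (2014) compare full information with no information on two routes, and point to convex costs and correlated shocks as sources of harm.

A second line of work characterizes networks by the paradoxes they admit. Milchtaich (2006) shows that series-parallel networks are exactly those free of Braess's paradox. Griesbach et al. (2022) show that, for affine costs with random delays, they are exactly the networks on which full revelation is always the best public signal. Acemoglu et al. (2018) study commuters who know different sets of links. They show that learning of more links never hurts the learner exactly on series of linearly independent (SLI) networks. LAS observed that information about links and information about states are complementary subjects. We find that the SLI class governs the second subject too, although the model and the comparison differ.

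Our main results are three characterizations, all for two services, affine costs, and acyclic networks with one origin–destination pair. Call a game *monotone* if moving commuters from one service to the other weakly raises the cost expected by the growing population and weakly lowers that expected by the shrinking one, after every signal.

| Guarantee | Setting | Exact class of networks |
|---|---|---|
| Monotonicity (Theorem 1) | Any two services; marginal beliefs with any incidents, or a common prior with delay incidents | SLI |
| Monotonicity (Theorem 2) | Independent incidents and link reports; one population uninformed; common prior | Chains of parallel routes |
| Neither population is worse off than without information (Theorem 3) | As in Theorem 2, with a common prior or marginal beliefs | Series-parallel |

Under marginal beliefs, Theorem 1 concerns the costs that commuters expect, which can differ from realized averages. Theorem 3 concerns realized averages. We also prove uniqueness of equilibrium costs in the setting of Theorem 1, and a bound on the number of cost regimes that equals four for the game of LAS. In the common-prior monotone settings with independent incidents and an uninformed population, the revenue-maximizing share of subscribers is at most the socially best one.

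The proof of Theorem 1 uses no potential for the game. On a linearly independent network, each population's response reverses the routewise order on the other's flows. The composition of the two responses thus preserves both order and mass. We use the tree structure of these networks (Holzman and Law-yone 2003), a variant of their exchange property (Milchtaich 2006, Fujishige et al. 2015), and the observation of Crandall and Tartar (1980) that maps preserving order and mass are nonexpansive. Theorem 2 requires an additional inequality of Le Chatelier type.

Section 2 describes the environment, Section 3 the game, and Section 4 the beliefs. Section 5 establishes the structure of equilibria. Section 6 proves the characterizations, and Section 7 discusses their limits.

## 2. Modeling Environment

### 2.1. Networks and Random Incidents

A *network* is a finite acyclic directed multigraph with an origin $o$ and a destination $d$, in which every link lies on a *route*, that is, an $o$–$d$ path. The total demand is $D>0$. A *flow* is a nonnegative vector $q$ indexed by routes. Its mass is $|q|=\sum_r q_r$, and its load on link $e$ is $q_e=\sum_{r\ni e}q_r$. Inequalities between flows are routewise, and $\|\cdot\|$ is the $\ell_1$ norm on route vectors.

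We use the following classes of networks.

- A network is *series-parallel* (SP) if it can be built from single links by series and parallel composition.
- It is *linearly independent* (LI) if it can be built in this way with one part of every series composition being a single link. An *SLI* network is a series composition of one or more LI networks, called its blocks.
- A *parallel-route* network is a parallel composition of one or more paths. A *chain of parallel routes* is a series composition of one or more such networks.

Every chain of parallel routes is SLI, and every SLI network is SP.

The state $\theta$ takes finitely many values. In state $\theta$, the cost of link $e$ under load $f$ is
$$\ell_e^\theta(f)=a_e^\theta f+b_e^\theta,\qquad a_e^\theta>0,\quad b_e^\theta\ge0 .$$
In LAS the state affects only the slopes $a_e^\theta$. We also let it affect the free-flow times $b_e^\theta$.

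### 2.2. Heterogeneous Information

A share $\lambda\in[0,1]$ of the commuters subscribes to TIS H, and the rest to TIS L. Each TIS sends one signal to all its subscribers, and this signal is their *type*. The type sets $T_H$ and $T_L$ are finite and disjoint, with union $T$. The state and the two types have a joint distribution $\pi$ under which every type has positive probability. Expectations are taken under $\pi$, and a bar denotes a mean. Neither service is assumed to be the more accurate.

The next two assumptions are in force only where we invoke them.

**Assumption (D): delay incidents.** The slopes do not depend on the state.

**Assumption (I): independent incidents, L uninformed.** Population L has a single type, denoted $L$. The condition $\theta_e$ of each link is either normal or an incident, and an incident weakly raises both of that link's coefficients. The type of H is a list of reports $t=(t_e)$. The pairs $(\theta_e,t_e)$ are independent across links.

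Under (I), reports may have any accuracy. We order the reports on a link by the posterior probability of an incident. The posterior mean coefficients $a_e(t_e)$ and $b_e(t_e)$ are then nondecreasing in $t_e$.

## 3. Bayesian Routing Game

A strategy profile $q$ assigns a flow $q^\tau$ to each type $\tau$. Its mass is $\lambda D$ for $\tau\in T_H$ and $(1-\lambda)D$ for $\tau\in T_L$. Type $\tau$ holds a belief $\mu_\tau(\theta,\sigma)$ about the state and the other population's type. Its *interim costs* are
$$c_r^\tau(q)=\sum_{\theta,\sigma}\mu_\tau(\theta,\sigma)\sum_{e\in r}\ell_e^\theta(q_e^\tau+q_e^\sigma),\qquad C^\tau(q)=\min_r c_r^\tau(q).$$

**Definition 1.** A profile $q$ is a *Bayesian Wardrop equilibrium* if $q_r^\tau>0$ implies $c_r^\tau(q)=C^\tau(q)$.

An equilibrium exists by Kakutani's theorem. By a *game* we mean all of the above data except $\lambda$.

**Definition 2.** A game is *monotone* if, for all $\lambda<\lambda'$ and all equilibria $q$ at $\lambda$ and $q'$ at $\lambda'$,
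$$C^t(q)\le C^t(q')\quad(t\in T_H),\qquad C^s(q)\ge C^s(q')\quad(s\in T_L).\tag{1}$$

For $0<\lambda<1$, the *realized cost* $J^i$ of population $i$ is the expectation under $\pi$ of its members' average travel time. The *baseline cost* $C^0$ is the Wardrop equilibrium cost for the mean link costs $\bar\ell_e$. It is the cost when nobody is informed.

The game on a series composition splits into games on the blocks. A route is cheapest exactly when each of its pieces is cheapest in its block, and any choice of block strategies is induced by some strategy on the whole network. Hence a profile is an equilibrium exactly when it induces one in every block, and $C^\tau$ is the sum of the block costs.

## 4. Beliefs

### 4.1. Common Prior

Under a *common prior*, $\mu_\tau=\pi(\cdot\mid\tau)$. In equilibrium, $J^i$ is then the mean of $C^\tau$ over the types of population $i$. The following fact is standard; compare Wu, Amin, and Ozdaglar (2021).

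**Lemma 1.** *Assume a common prior, and allow slopes to be zero. On any network, the equilibrium costs $C^\tau$ are unique, and they are continuous in $\lambda$ and the cost coefficients. Loads on links of positive slope are almost surely unique.*

*Proof.* Let $f$ and $f'$ be the random total flows of two equilibria. Weighting each type's equilibrium condition by its probability gives $\mathbb E\sum_e\ell_e^\theta(f_e)(f_e-f'_e)\le0$. Adding the symmetric inequality gives $\mathbb E\sum_e a_e^\theta(f_e-f_e')^2\le0$, which proves both uniqueness claims. Continuity follows because profiles are bounded and limits of equilibria are equilibria. ∎

### 4.2. Marginal Beliefs

LAS solve their game under *marginal beliefs*,
$$\mu_\tau(\theta,\sigma)=\pi(\theta\mid\tau)\,\pi(\sigma).$$
This is a form of correlation neglect, akin to the cursed beliefs of Eyster and Rabin (2005). Under (I), the beliefs of H are correct, while L evaluates route $r$ at $\sum_{e\in r}\bar\ell_e(\bar f_e)$, where $\bar f$ is the mean total flow. Under (D) and (I) together, the two belief structures give the same interim costs.

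### 4.3. Separable Beliefs

**Definition 3.** Beliefs are *separable* if there are numbers $a_e^\tau>0$, and probability vectors $K(\tau,\cdot)$ on the other population's types, such that
$$\sum_\theta\mu_\tau(\theta,\sigma)\,a_e^\theta=a_e^\tau K(\tau,\sigma)\quad\text{for all }e,\tau,\sigma,$$
and $K(\tau,\sigma)>0$ if and only if $K(\sigma,\tau)>0$.

Marginal beliefs are always separable, with $K(\tau,\sigma)=\pi(\sigma)$. Under (D), a common prior is separable, with $K(\tau,\sigma)=\pi(\sigma\mid\tau)$. Under (D) the populations may even hold different priors with the same support.

With separable beliefs, and with $b_e^\tau$ the mean of $b_e^\theta$ under $\mu_\tau$,
$$c_r^\tau(q)=\sum_{e\in r}\big[a_e^\tau(q_e^\tau+w_e^\tau)+b_e^\tau\big],\qquad w^\tau=\sum_\sigma K(\tau,\sigma)\,q^\sigma.\tag{2}$$
Thus each type faces its own deterministic network, loaded with a *background flow* $w^\tau$.

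## 5. Equilibrium

### 5.1. Response to a Background Flow

An LI network can be represented by a rooted tree whose edges are the links and whose root-to-leaf paths are the routes. Parallel composition merges two roots, and series composition with a link attaches that link above the root. In particular, every route has a private link, namely the one at its leaf.

**Lemma 2.** *On an LI network, let $\delta\ne0$ be a real vector indexed by routes with $\sum_r\delta_r=0$. Put $\delta_e=\sum_{r\ni e}\delta_r$.*

*(a) Some route $j$ has $\delta_j<0$ and $\delta_e\le0$ for all $e\in j$.*

*(b) If $\delta_r\ge0$, there is a route $j$ with $\delta_j<0$ such that $\delta_e\ge0$ on $r\setminus j$ and $\delta_e\le0$ on $j\setminus r$.*

*Proof.* For a tree vertex $v$, let $\delta(v)$ be the sum of $\delta$ over the leaves of its subtree. This equals $\delta_e$ for the link $e$ above $v$. Call $v$ *deficient* if $\delta(v)\le0$ and $\delta$ is not identically zero on its subtree.

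A deficient vertex that is not a leaf has a deficient child. Indeed, either some child has a negative sum, or all children have sum zero and $\delta$ does not vanish on one of their subtrees. From any deficient vertex we can therefore descend through deficient vertices to a leaf $j$, and then $\delta_j<0$. The root is deficient, which proves (a).

For (b), call a vertex a *side vertex* if it is off the path $r$ and its parent is on it. A vertex that is not deficient has $\delta(v)\ge0$, with equality only if $\delta$ vanishes on its subtree. The sums at the side vertices and $\delta_r$ add up to zero. Since $\delta\neq0$, some side vertex is deficient. Choose one whose parent is deepest, and descend from it to a leaf $j$. Then $\delta_e\le0$ on $j\setminus r$. For $e\in r\setminus j$, the value $\delta_e$ is $\delta_r$ plus sums at side vertices that are not deficient, so $\delta_e\ge0$. ∎

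Fix strictly increasing affine link costs on an LI network, and write $g_r(F)$ for the cost of route $r$ under a flow $F$. Given a flow $w$ with $|w|\le D$, let $X(w)$ be the flow of mass $D-|w|$ that uses only cheapest routes under
$$F(w)=X(w)+w.$$
Put $\Lambda(w)=\min_r g_r(F(w))$. The flow $X(w)$ minimizes the sum of the integrals of the link costs. Private links make this objective strictly convex in route flows, so $X(w)$ is unique and continuous in $w$.

**Lemma 3.** *(a) If $z\le w$, then $X(z)\ge X(w)$ and $\Lambda(z)\ge\Lambda(w)$.*

*(b) If $|w|=|w'|$, then $\|X(w)-X(w')\|\le\|w-w'\|$. The inequality is strict unless $F(w)=F(w')$.*

*Proof.* (a) The claim is immediate if $F(z)=F(w)$. Otherwise, apply Lemma 2 to $\delta=F(w)-F(z)$. Any route $j$ with $\delta_j<0$ satisfies $X_j(z)>X_j(w)+w_j-z_j\ge0$, so it is cheapest under $F(z)$. For the route in Lemma 2(a),
$$\Lambda(z)=g_j(F(z))\ge g_j(F(w))\ge\Lambda(w).$$
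Still assuming $F(z)\ne F(w)$, we prove the stronger claim
$$X_r(w)>0\ \Longrightarrow\ X_r(z)>X_r(w).\tag{3}$$
If (3) fails for $r$, then $\delta_r\ge0$. Take $j$ from Lemma 2(b). The sign conditions, together with the private link of $j$, show that $g_r-g_j$ is strictly larger at $F(w)$ than at $F(z)$. But this difference is at most zero at $F(w)$, where $r$ is cheapest, and at least zero at $F(z)$, where $j$ is cheapest. This contradiction proves (3), and hence (a).

(b) Let $z$ be the routewise minimum of $w$ and $w'$. By (a), the vectors $u=X(z)-X(w)$ and $u'=X(z)-X(w')$ are nonnegative. Each has mass $\|w-w'\|/2$. Hence $\|u-u'\|\le\|w-w'\|$, strictly if their supports meet.

Suppose that $F(w)\ne F(w')$. Then $u'\ne0$, and by symmetry we may assume $F(w)\ne F(z)$. Choose $r$ with $u'_r>0$, so that $X_r(z)>0$. Either $X_r(w)=0$ or (3) applies. In both cases $u_r>0$, so the supports meet. ∎

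### 5.2. Equilibrium Characterization

For separable beliefs, let $X^\tau$ and $\Lambda^\tau$ be the maps above for the link costs $a_e^\tau f+b_e^\tau$. By (2), a profile is an equilibrium exactly when $q^\tau=X^\tau(w^\tau)$ for all $\tau$. In that case $C^\tau=\Lambda^\tau(w^\tau)$.

**Proposition 1 (Uniqueness).** *On an SLI network with separable beliefs, the loads $q_e^\tau+w_e^\tau$ and the costs $C^\tau$ are the same in all equilibria at a given $\lambda$.*

*Proof.* It suffices to treat one LI block. For two equilibria $q$ and $q'$, put $d_\tau=\|q^\tau-q'^\tau\|$. By Lemma 3(b),
$$d_\tau\le\|w^\tau-w'^\tau\|\le\sum_\sigma K(\tau,\sigma)\,d_\sigma.\tag{4}$$
Join $\tau$ and $\sigma$ when $K(\tau,\sigma)>0$. This defines an undirected graph. If $\tau$ maximizes $d$ on its component, then by (4) so do all its neighbors. Thus $d$ is constant on components, and equality holds throughout (4). The strictness statement in Lemma 3(b) gives $q^\tau+w^\tau=q'^\tau+w'^\tau$. ∎

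The next proposition shows that a growing population never needs to withdraw flow from any route.

**Proposition 2 (Nested equilibria).** *Consider an LI network with separable beliefs. Let $q$ be an equilibrium at $\lambda$, and let $\lambda'>\lambda$. Then there is an equilibrium $q'$ at $\lambda'$ that satisfies (1) and*
$$q'^t\ge q^t\quad(t\in T_H),\qquad q'^s\le q^s\quad(s\in T_L).\tag{5}$$

*Proof.* Let $Z$ be the set of families $z=(z^s)_{s\in T_L}$ with $0\le z^s\le q^s$ and $|z^s|=(1-\lambda')D$. It is nonempty, compact, and convex. For $z\in Z$, define
$$x^t=X^t\Big(\sum_sK(t,s)z^s\Big),\qquad \hat z^s=X^s\Big(\sum_tK(s,t)x^t\Big).$$
The background of each type $t$ is at most $w^t$, so Lemma 3(a) gives $x^t\ge q^t$. Also $|x^t|=\lambda'D$. The background of each type $s$ is therefore at least $w^s$ and has mass $\lambda'D$. Applying Lemma 3(a) again gives $\hat z\in Z$.

By Brouwer's theorem, the continuous map $z\mapsto\hat z$ has a fixed point. The corresponding profile $(x,z)$ is an equilibrium satisfying (5). The inequalities (1) follow from the monotonicity of $\Lambda^\tau$. ∎

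Under a common prior, incidents that change slopes generally destroy separability. Population L then cares about the correlation between a link's slope and its load. On parallel routes this correlation can be controlled.

**Proposition 3 (Nested equilibria with random slopes).** *The conclusion of Proposition 2 also holds on a parallel-route network under (I) and a common prior.*

*Proof.* Put $\alpha_r(t)=\sum_{e\in r}a_e(t_e)$ and $\beta_r(t)=\sum_{e\in r}b_e(t_e)$. When L plays $y$, type $t$ responds with
$$X_r^t(y)=\frac{\big(\Lambda^t(y)-\beta_r(t)-\alpha_r(t)y_r\big)_+}{\alpha_r(t)}.\tag{6}$$
Lemma 3 applies to each $X^t$.

*Step 1. If $z\le y$ and $e\in r$, then $X_r^t(z)-X_r^t(y)$ is nonincreasing in $t_e$.*

Let $t^+$ differ from $t$ only by a higher report on $e$. It suffices to show that
$$h(y)=X_r^{t^+}(y)-X_r^t(y)=F_r^{t^+}(y)-F_r^t(y)$$
is nondecreasing on the simplex $\{y\ge0:|y|\le D\}$. The function $h$ is continuous and piecewise affine, since each pair of supports gives an affine formula. It is therefore enough to check its partial derivatives at interior points where the supports $S$ of $X^t(y)$ and $S^+$ of $X^{t^+}(y)$ are locally constant. These points are dense.

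At a fixed level $\Lambda$, passing to $t^+$ weakly lowers the expression (6) for $r$ and leaves the others unchanged. The total must remain $D-|y|>0$, so $\Lambda^{t^+}\ge\Lambda^t$. Every other route thus weakly gains flow, and $r$ weakly loses flow. Hence
$$S\setminus\{r\}\subseteq S^+,\qquad r\in S^+\Rightarrow r\in S.\tag{7}$$
Locally, $F_j^t=y_j$ for $j\notin S$ and $F^t_j=(\Lambda^t-\beta_j)/\alpha_j$ for $j\in S$, and these sum to $D$. Therefore
$$\frac{\partial F_r^t}{\partial y_r}=\mathbf 1\{r\notin S\},\qquad \frac{\partial F_r^t}{\partial y_j}=-\mathbf 1\{j\notin S,\ r\in S\}\,\frac{1/\alpha_r}{\sum_{i\in S}1/\alpha_i}\quad(j\ne r).$$
By (7) and $\alpha_r(t^+)\ge\alpha_r(t)$, each derivative is weakly larger for $t^+$. This proves Step 1.

*Step 2.* Define $\xi_r(y)=\mathbb E[\alpha_r(t)X_r^t(y)]/\bar\alpha_r$. When L plays $y$ and H responds, the interim cost of route $r$ for L is $\bar\alpha_r(y_r+\xi_r(y))+\bar\beta_r$. We claim that $z\le y$ implies
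$$\xi(z)\ge\xi(y),\qquad\sum_r\big(\xi_r(z)-\xi_r(y)\big)\le|y|-|z|.\tag{8}$$
The first inequality follows from Lemma 3(a). For the second, put $\Delta_r=X_r^t(z)-X_r^t(y)$ and fix $e\in r$. Condition on all reports except $t_e$. Then $a_e(t_e)$ is nondecreasing in $t_e$, and $\Delta_r$ is nonincreasing by Step 1. Chebyshev's association inequality and independence give $\mathbb E[a_e(t_e)\Delta_r]\le\bar a_e\,\mathbb E\Delta_r$. Summing over $e\in r$ gives $\xi_r(z)-\xi_r(y)\le\mathbb E\Delta_r$. Finally, $\sum_r\Delta_r=|y|-|z|$.

*Step 3.* Let $y=q^L$ and $C=C^L(q)$, and first suppose $\lambda'<1$. Define
$$Y_r(z,c)=\Big(\frac{c-\bar\beta_r}{\bar\alpha_r}-\xi_r(z)\Big)_+ .$$
The equilibrium conditions give $y=Y(y,C)$. Let $Z=\{z:0\le z\le y,\ |z|=(1-\lambda')D\}$. For $z\in Z$ there is a unique level $c(z)$ with $|Y(z,c(z))|=|z|$, and it is continuous in $z$.

By (8), $Y(z,C)\le y$ and $|Y(z,C)|\ge|z|$. Hence $c(z)\le C$ and $Y(z,c(z))\in Z$. Brouwer's theorem gives a fixed point $z$. Together with the responses $X^t(z)$, it is an equilibrium in which L has cost $c(z)\le C$. Lemma 3(a) gives the inequalities for H.

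If $\lambda'=1$, take $z=0$. The cost inequality for L then follows from the continuity in Lemma 1. ∎

### 5.3. Remarks on Equilibrium Structure

Nesting limits how often the equilibrium can change its form.

**Proposition 4 (Number of regimes).** *In the setting of Proposition 2 or 3, suppose there are $M$ routes. Then $\lambda\mapsto(C^\tau)_{\tau\in T}$ is continuous and piecewise affine, with at most $|T|(M-1)$ breakpoints.*

*Proof.* Assign a nonempty set of routes to each type. Require that the type use only these routes and that all of them be cheapest. These conditions define a polytope of triples $(\lambda,q,(C^\tau))$. Costs are unique, so its projection to $(\lambda,(C^\tau))$ is empty, a point, or a segment. Finitely many such sets make up the graph of the cost vector, which is therefore continuous and piecewise affine.

Surround the breakpoints by disjoint closed intervals in $(0,1)$. Choose equilibria at their endpoints, from left to right, nested as in (5). If all supports agreed at the two ends of an interval, convex combinations of those two equilibria would be equilibria. Costs would then be affine on the interval, which is impossible. So some support changes across each interval. Each type's support is nonempty and moves in only one direction, so it changes at most $M-1$ times. ∎

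For a series of blocks, the bounds add. The game solved by LAS has three types and two routes. The bound allows three breakpoints, matching their four regimes.

## 6. Value of Information

We first construct games in which the effects fail. We then prove the characterizations and derive their consequences for social cost.

### 6.1. Networks on which the effects fail

We need three small networks.

- The Wheatstone network $N_W$ has links $oA$, $Ad$, $oB$, $Bd$, and a bridge $AB$.
- In $N_5$, a *branch* consists of parallel links 1 and 2 followed by parallel links 3 and 4. Link 5 runs parallel to the whole branch.
- The network $N_4$ is $N_5$ without link 4.

Say that $G$ *contains* $N$ if there is a subnetwork $G'$ of $G$ with the same terminals, and an identification of the links of $N$ with some links of $G'$, with the following property. Restriction to these links is a bijection from the routes of $G'$ to the routes of $N$, viewed as sets of links.

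**Lemma 4.** *(a) A network that is not SP contains $N_W$.*

*(b) An SP network that is not SLI contains $N_5$.*

*(c) An SP network that is not a chain of parallel routes contains $N_4$.*

*Proof.* (a) An acyclic multidigraph with one source and one sink is SP if and only if no subgraph is a subdivision of $N_W$ (Duffin 1965; Valdes, Tarjan, and Lawler 1982). Join such a subdivision to $o$ and $d$ by paths. By acyclicity, these paths meet it only at its terminals and do not meet each other.

For (b) and (c), note that a composition of two networks contains whatever either part contains. It also contains the corresponding composition of networks contained in the parts. Every SP network contains a single link, and it contains two parallel links unless it is a path.

Write $G$ as a series of blocks, each a single link or a parallel composition of at least two branches. Here each branch is a single link or a series composition.

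If $G$ is not SLI, some branch is not LI. Its construction must at some stage join two non-paths in series, since otherwise it would be LI by induction. That branch contains two parallel pairs in series, and a second branch supplies link 5. (An undirected version of this fact appears in Acemoglu et al. 2018.)

If $G$ is not a chain of parallel routes, some branch is not a path. It is then a series composition with a part that is not a path. Together with a second branch, it yields $N_4$. ∎

The next two examples use a common prior, satisfy (D) and (I), and let H observe the state. They have some zero slopes, which Lemma 5 will remove.

**Example 1 (after Braess).** On $N_W$, let $D=1$. Links $oA$ and $Bd$ cost $f$, and links $Ad$ and $oB$ cost 1. The bridge costs 0 normally and 2 in an incident, which has probability $1/2$.

Let L split evenly between the outer routes. Let H cross the bridge when it is normal, and split evenly between the outer routes otherwise. In the normal state, the bridge route costs $1+\lambda$ and each outer route costs $(3+\lambda)/2$. In the incident state, they cost 3 and $3/2$. This is an equilibrium, and
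$$C^L=\tfrac32+\tfrac\lambda4 .$$

**Example 2.** On $N_5$, let $D=96$, with the following costs.

| Link | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Normal cost | $72$ | $f$ | $2f$ | $2f$ | $f$ |
| Incident probability | 0 | 1/2 | 0 | 1/2 | 1/4 |
| Added delay | – | 1000 | – | 1000 | 142 |

Let $0\le y\le6$ and $34\le u\le41$. Suppose that L sends $y$ along route $(1,3)$ and $96-u$ along link 5, so that $\lambda=(u-y)/96$.

Population H avoids links 2 and 4 when they are delayed. It prefers link 2 to link 1 when link 2 is normal, and it equalizes links 3 and 4 when link 4 is normal. Put $k=1$ if link 4 is normal and $k=2$ otherwise. If the branch carries total flow $\varphi$, then link 3 costs $k\varphi$. The response of H gives
$$\varphi=\begin{cases}u&\text{if link 5 has an incident,}\\ (96+y)/(k+2)&\text{if links 5 and 2 are normal,}\\ 24/(k+1)&\text{if link 5 is normal and link 2 has an incident.}\end{cases}$$

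In the first case, link 5 costs more than $154\ge72+2u$, so all of H takes the branch. In the other two cases, $\varphi$ equates $96-\varphi$ with $(\varphi-y)+k\varphi$ and with $72+k\varphi$, respectively. These flows are feasible because $y\le k\varphi/2\le\varphi\le u$, where $k\varphi/2$ is the load on link 3. Averaging gives
$$\mathbb E\varphi=\frac u4+\frac{57}4+\frac{7y}{64},\qquad \mathbb E[k\varphi]=\frac{3u}8+\frac{81}4+\frac{5y}{32}.\tag{9}$$

For L, route $(1,3)$ costs $72+\mathbb E[k\varphi]$, and link 5 costs $96+\frac{142}4-\mathbb E\varphi$. Every other route costs at least 500. When $u=40-17y/40$, both routes of L cost
$$C^L=\frac{429}4-\frac y{320},$$
so the profile is an equilibrium. As $y$ falls from 6 to 0, both $\lambda$ and $C^L$ strictly increase.

The same calculation applies to $N_4$ if link 3 has slope 1 normally and slope 2 in an incident of probability $1/2$. That game satisfies (I) but not (D).

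**Lemma 5.** *In each case below, there is a game on $G$ with positive slopes, satisfying (I), that has equilibria $q$ at $\lambda$ and $q'$ at some $\lambda'>\lambda$ with $C^L(q)<C^L(q')$.*

*(a) If $G$ contains $N_W$ or $N_5$, the game can have a common prior and satisfy (D). For $N_W$, one can take $\lambda=0$ and $\lambda'=1/2$.*

*(b) If $G$ contains $N_4$, the game can have a common prior.*

*(c) If $G$ contains $N_W$ or $N_5$, the game can have marginal beliefs and state-independent free-flow times.*

*Proof.* Place the relevant example on the subnetwork $G'$. Give the remaining links of $G'$ cost zero, and give the links outside $G'$ a large constant cost. The equilibrium costs are unchanged. Now add a small positive number to every slope. The strict inequality persists by Lemma 1, which proves (a) and (b).

For (c), first consider a limiting model. An incident on the bridge, on link 2, or on link 4 closes that link. An incident on link 5 triples its slope and adds no delay. Population L has marginal beliefs and is confined to its two routes from the example.

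On $N_W$, for $0<\lambda<1$, the calculation in Example 1 is unchanged. On $N_5$, link 5 costs at least $3\cdot55>154$ in an incident, so (9) still holds. Population L now evaluates link 5 at $\frac32(96-\mathbb E\varphi)$. Its two routes cost the same when
$$u=\frac{81}2-\frac{41y}{96},\qquad\text{and then}\qquad C^L=\frac{1719}{16}-\frac y{256}.$$
For $0<y<6$, this cost again strictly increases with $\lambda$.

On both networks, at fixed $\lambda$, the cost difference between the two routes of L strictly changes sign as L moves flow through the equalizing split. On $N_W$ this holds because H stays on the bridge in the normal state and equalizes the outer routes otherwise. On $N_5$ it follows from (9), because $y$ and $u$ move together.

Next, replace each closure by an increase of $n$ in the slope. Place the game on $G$ as above, and add $1/n$ to every slope. Population H always has a route of bounded cost, so its load on a link that would have been closed is $O(1/n)$. Along any convergent sequence of splits for L, every limit point of the responses of H is therefore a response in the limiting model.

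In that model, loads on links of positive slope are unique. So is the bridge load, which equals $f_{oA}+f_{Bd}-1$. Hence the interim costs of the two routes of L converge, uniformly in the split. By the intermediate value theorem, for large $n$ they are equal at some split, and these splits can be chosen to converge to the limiting one.

Any other route uses an expensive outside link, or one of the links that could close. A link of the second kind has mean slope at least $n/2$ and mean load bounded away from zero. Under marginal beliefs, its cost to L tends to infinity. For large $n$ we thus obtain equilibria whose costs converge to those computed above. Applying this at two values of $\lambda$ proves (c). ∎

### 6.2. Individual value of information

Our first theorem identifies the networks on which monotonicity is guaranteed. Item (iv) uses the cost model and the beliefs of LAS.

**Theorem 1.** *For a network $G$ and affine link costs, the following are equivalent.*

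*(i) $G$ is SLI.*

*(ii) Every game on $G$ with separable beliefs is monotone. This includes every game with marginal beliefs and every common-prior game satisfying (D).*

*(iii) Every common-prior game on $G$ satisfying (D) and (I) is monotone.*

*(iv) Every game on $G$ with marginal beliefs and state-independent free-flow times that satisfies (I) is monotone.*

*Proof.* Assume (i). In each LI block, Proposition 2 gives (1) for one pair of equilibria, and Proposition 1 extends it to every pair. Summing over blocks gives (ii). Items (iii) and (iv) are special cases of (ii).

If (i) fails, then $G$ contains $N_W$ or $N_5$ by Lemma 4. Parts (a) and (c) of Lemma 5 then show that (iii) and (iv) fail. ∎

Under (I) and marginal beliefs, $J^H$ is the mean of $C^t$. On an SLI network, the realized cost of the informed population is therefore nondecreasing in $\lambda$, at every accuracy. The realized cost of L can differ from its interim cost. LAS find that it rises in their second regime, where the interim cost of L is constant. That rise comes entirely from the error in L's forecast.

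Correct beliefs about random slopes lead to a smaller class.

**Theorem 2.** *Every common-prior game on $G$ with affine costs that satisfies (I) is monotone if and only if $G$ is a chain of parallel routes.*

*Proof.* On a chain of parallel routes, apply Proposition 3 and Lemma 1 in each block and add the costs. Any other network contains $N_W$ or $N_4$ by Lemma 4. Part (a) or (b) of Lemma 5 then gives a game that is not monotone. ∎

If we compare only with the baseline, the class grows.

**Theorem 3.** *Let $G$ be SP, and assume affine costs and (I). Under a common prior or marginal beliefs, every equilibrium at every $\lambda\in(0,1)$ satisfies*
$$J^H\le J^L\le C^0 .$$
*If $G$ is not SP, some game on $G$ satisfying (D) and (I) has $J^L>C^0$ at $\lambda=1/2$ under both belief structures.*

*Proof.* The beliefs of H are correct, so the true expected cost of route $r$ is $\mathbb Ec_r^t$. Hence
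$$J^H=\mathbb E\min_rc_r^t\le\min_r\mathbb Ec_r^t\le J^L .$$

Let $f^t$ be the total flow, and $\ell^t_e$ the posterior mean link cost, when H has type $t$. We show that $f_e^t$ is nonincreasing in $t_e$. Let $t^+$ differ from $t$ only by a higher report on $e$. Adding the equilibrium inequalities of these two types gives
$$\sum_{e'}\big[\ell_{e'}^{t^+}(f_{e'}^{t^+})-\ell_{e'}^t(f_{e'}^t)\big]\big(f_{e'}^{t^+}-f_{e'}^t\big)\le0 .$$
The terms with $e'\ne e$ are nonnegative. The term for $e$ would be positive if $f_e^{t^+}>f_e^t$, so $f_e^{t^+}\le f_e^t$.

Chebyshev's inequality, applied conditionally on the other reports, now gives $\mathbb E\ell_e^t(f_e^t)\le\bar\ell_e(\bar f_e)$. Thus, for every route,
$$\mathbb Ec_r^t\le\sum_{e\in r}\bar\ell_e(\bar f_e).$$
Population L minimizes the left side under a common prior, and the right side under marginal beliefs. In either case,
$$J^L\le\min_r\sum_{e\in r}\bar\ell_e(\bar f_e).\tag{10}$$

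We use a known property of SP networks (Milchtaich 2006). If two flows satisfy $|f|\ge|f'|$ and $|f|>0$, then some route has $f_e\ge f'_e$ and $f_e>0$ on all its links. To see this by induction, concatenate such routes in a series composition. In a parallel composition, pass to a part that inherits the two hypotheses.

Apply this property to the baseline Wardrop flow $f^0$ and to $\bar f$. Every link of the resulting route lies on a cheapest route under $f^0$, so the route is itself cheapest and costs $C^0$. Its cost under $\bar f$ is no greater. By (10), $J^L\le C^0$.

The converse follows from Lemmas 4(a) and 5(a). In that game, $C^L=C^0$ at $\lambda=0$ and $C^L=J^L$ at $\lambda=1/2$. ∎

### 6.3. Social value of information

Assume (I), and let $V(\lambda)=J^L-J^H$ be the relative value of information. The first corollary extends the threshold result of LAS to all SLI networks and all accuracies. Its common-prior case is due to Wu, Amin, and Ozdaglar (2021), and we include it for use below.

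**Corollary 1.** *Assume (I), with either marginal beliefs on an SLI network or a common prior on any network. There is $\lambda^*\in[0,1]$ with the following property for $\lambda\in(0,1)$. If $\lambda<\lambda^*$, then $V(\lambda)>0$. If $\lambda\ge\lambda^*$, then $V(\lambda)=0$ and the loads equal those under full subscription.*

*Proof.* By Proposition 1 or Lemma 1, the loads $f_e^t$ are unique, and hence continuous in $\lambda$. They determine $J^H$ and the total cost, so $V$ is well defined and continuous on $(0,1)$. It is nonnegative by the first inequality in the proof of Theorem 3.

Suppose that $V(\lambda)=0$. Then L uses only routes that are cheapest for every type of H. For $\lambda'\in(\lambda,1]$, multiply the flow of L by $(1-\lambda')/(1-\lambda)$, and add the removed flow to every type of H. Total flows and interim costs do not change. The result is an equilibrium at $\lambda'$ with the same loads, and $V(\lambda')=0$ if $\lambda'<1$. Take $\lambda^*$ to be the infimum of the zeros of $V$, or 1 if there are none. ∎

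Under a common prior, $V=C^L-\mathbb EC^t$ extends continuously to $[0,1]$. A subscription fee of $V(\lambda)$ makes commuters indifferent at share $\lambda$, so the provider's revenue per unit of demand is $\lambda V(\lambda)$. The social value of information is
$$W(\lambda)=C^0-\lambda\,\mathbb EC^t-(1-\lambda)C^L .$$
Let $\lambda_R$ and $\lambda_W$ be the smallest maximizers of revenue and of $W$.

**Corollary 2.** *Assume (I) and a common prior. Suppose that $G$ is a chain of parallel routes, or that $G$ is SLI and (D) holds. Then*
$$\lambda_R\le\lambda_W\le\lambda^* .$$

*Proof.* Write $W(\lambda)=\lambda V(\lambda)+\big(C^0-C^L(\lambda)\big)$. The second term is nondecreasing by Theorem 1 or 2. For $\lambda<\lambda_R$, the first term is strictly smaller than at $\lambda_R$, so $W(\lambda)<W(\lambda_R)$. This gives the first inequality. The second holds because $W$ is constant on $[\lambda^*,1]$. ∎

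## 7. Concluding Remarks

The cost effects that LAS derived on two routes are guaranteed on precise classes of networks. The class depends on the comparison being made and, when incidents change slopes, on what commuters believe. Two further examples show that our standing assumptions matter even on two parallel links. Both use $D=1$, delay incidents, and a common prior.

*Monotonicity fails with three services.* Let both links have slope 1 and zero normal free-flow time. There are three equally likely states. Link 2 is delayed by 1 in states 1 and 2, and link 1 is delayed by 1 in state 3. Service P observes the state, service Q learns whether it is 1, and service R learns whether it is 2. Let their shares $m_P,m_Q,m_R$ be near $1/3$, and put $h=(1+2m_P)/3$.

Population P takes the undelayed link. Population Q takes link 1 in state 1, and R takes link 1 in state 2. The remaining types of Q and R split so that their flows on link 1 minus their flows on link 2 are $h-m_P-m_R$ and $h-m_P-m_Q$, respectively. The load differences in the three states are then $h,h,-h$, so the undelayed link is always cheaper by $1-h$. Both remaining types are indifferent, and the profile is an equilibrium. The expected cost of Q is $1-(1-m_P)/9$. It *falls* when Q takes subscribers from P.

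*Affine costs cannot be replaced by convex costs.* The following adapts an example of Griesbach et al. (2022). Let each link cost $f^2$ and be delayed by 1 with probability $1/2$, independently. Population L is uninformed and splits evenly. Population H observes the state. It takes the undelayed link when exactly one link is delayed, and otherwise splits evenly. Then $C^L=3/4+\lambda^2/8$, which increases with $\lambda$.

Our characterizations do not cover several origin–destination pairs. Nor do they cover two informative services under a common prior when incidents change slopes, except when the beliefs are separable. Both cases remain to be understood.
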